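# Gauss Witnesses on Parallel Hyperplanes for Log-Concave Marginals: A Dimension-Free Quadratic Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Gauss quadrature replaces a law on the line by $t+1$ atoms with the same first $2t$ moments. Li (2026) uses this substitute, one projection at a time, to defeat low-degree certificates in robust halfspace learning. Data, however, are $d$-dimensional, and a certificate can also read mixed moments. We ask for the $d$-dimensional substitute: *given a direction, how many parallel hyperplanes are needed to carry a measure that shares every moment of degree at most $2t$ with a log-concave law?*

The worst-case answer is $\Theta(t^2)$, independently of the dimension. For every log-concave law, $O(t^2)$ equally spaced hyperplanes suffice. One fixed convex body in $\mathbb R^5$ needs $\Omega(t^2)$ hyperplanes, however they are placed. For $k$ directions at once the answer is $\Theta_k(t^{2k})$. For convex bodies of fixed dimension $d\ge2$ it is $t^{\min\{d/2,\,2\}}$ up to logarithms. If the hyperplanes need carry only 99% of the mass, it drops to $\Theta(t)$.

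As a consequence, Li's degree barrier for off-center bands holds against certificates that use all mixed moments. For narrow bands, we show that mixed moments can lower the certificate degree exponentially.

## 1 Introduction

The problem is to imitate a distribution, through its low-degree moments, by one whose projection takes very few values. In the malicious-noise model such an imitation is a recipe for the adversary: mixing it into the clean law leaves those moments unchanged. It also refutes certificates. If the imitation puts no mass in a band, no argument from the moments can prove that the band is occupied.

Li (2026) builds degree barriers for the reweighted-hinge method of Talwar (2020) and Shen (2025) on this observation. The imitation there is the Gauss measure of one projection $w\cdot X$ of a log-concave vector $X$. It has $t+1$ atoms and matches $2t$ moments of that projection. Li points out that passing to one projection loses information, and leaves the joint problem open (§§3.1, 5.2).

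We study the witness itself. In $\mathbb R^d$ an atom of the projection is a hyperplane orthogonal to $w$. Let $N_t(\mu,w)$ be the least number of such hyperplanes that carry a probability measure with all the moments of $\mu$ up to degree $2t$. On the line, $N_t=t+1$. The same is true for Gaussians and Euclidean balls, because conditioning on $w\cdot X$ sends polynomials to polynomials of no larger degree. A general log-concave law has no such property, and there are $\binom{d+2t}{2t}$ equations to satisfy. It is not evident that $N_t$ is bounded as $d$ grows.

**The dimension-free witness.** It is bounded (Theorem 4.1). If $R$ is the $L^{2t}$ norm of the centered projection, any grid of spacing $cR/t^2$ covering $[-CR,CR]$ carries a witness. The witness lies inside the support of $\mu$, so it respects a hard margin.

**The quadratic barrier.** On an interval, a positive quadrature rule needs about $t^2$ equally spaced nodes but only $t+1$ well-placed ones. From dimension five on, good placement can save no more than a constant factor in the worst case (Theorem 4.4). For convex bodies the exponent of $t$ is $1,1,\frac32,2,2,\dots$ in dimensions $1,2,3,4,5,\dots$ (Theorem 4.5).

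**Contributions.**

- **A tight count:** $\Theta(t^2)$ hyperplanes for one direction, and $\Theta_k(t^{2k})$ fibres for $k$ directions (Theorems 4.1 and 4.4).
- **The exponent in every dimension** for convex bodies (Theorem 4.5).
- **A linear law for most of the mass,** together with a dimension-free bound on the mass that one hyperplane can hide (Theorem 4.6).
- **A comparison of joint and per-direction certificates.** The tail barrier survives (Corollary 4.2), while a narrow-band barrier can fail exponentially (Proposition 4.7).

| Class | Worst-case lower bound | Upper bound | Source |
|---|---|---|---|
| The line, Gaussians, balls | $t+1$ | $t+1$ | classical |
| Convex bodies, $d=2$ | $t+1$ | $O(t\log^{3/2}t)$ | Thm 4.5 |
| Convex bodies, $d=3$ | $\Omega(t^{3/2})$ | $O(t^{3/2}\log^2t)$ | Thm 4.5 |
| Log-concave, $d=4$ | $\Omega(t^2/\log^2t)$ | $O(t^2)$ | Thms 4.1, 4.5 |
| Log-concave, any $d\ge5$ | $\Omega(t^2)$ | $O(t^2)$ | Thms 4.1, 4.4 |
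| Log-concave, 99% of the mass | $\Omega(t)$ | $O(t)$ | Thm 4.6 |

*Table 1: Hyperplanes needed at degree $2t$. All implied constants are absolute.*

### 1.1 Technical overview

**(a) Localize the dual.** A set carries a witness if every nonzero polynomial of degree at most $2t$ that is nonnegative on it has positive mean. For a single polynomial this involves only a few integrals. Localization replaces $\mu$ by a log-concave law of bounded dimension with the same integrals.

**(b) Round by contraction.** In bounded dimension we move each point a fraction $c/t^2$ of the way toward a suitable point of the support, so that it lands on the grid. Log-concavity and Markov's inequality show that the polynomial barely changes in $L^1$.

**(c) Put a corner at every height.** Polynomials of degree $t$ resolve a sharp corner to precision $1/t^2$, so every witness must come that close to the corner's height. Lifting a Cantor set to a paraboloid gives a body with a uniformly sharp corner at every height. In dimensions two and three, a Jacobian estimate shows that there is no room for so many corners.

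**Scope and open questions.** These are existence results about exact population moments, for directions fixed in advance. They do not give a lower bound for a reweighting program over all directions at once. The subquadratic bounds for $d=2,3$ concern uniform measures on convex bodies.

### 1.2 Related work

The Gaussian witness is the "parallel pancakes" construction of Diakonikolas, Kane and Stewart (2017). The version for balls is the quadrature of Bojanov and Petrova (1998, 2000). For an arbitrary measure, the Richter–Tchakaloff theorem gives $N_t\le\binom{d+2t}{2t}$. The $t^2$ law for equally spaced nodes on an interval is in Wilson (1970).

Deriving positive cubature from a sampling inequality is standard (Mhaskar, Narcowich and Ward, 2001). Combined with Markov's inequality, it yields $O_d(t^2)$ hyperplanes for convex bodies. We know of no earlier dimension-free bound for general log-concave laws, and of no superlinear lower bound.

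Our localization lemma is a weak form of the theorem of Fradelizi and Guédon (2006), proved by bisection as in Lovász and Simonovits (1993). The Cantor construction is in the spirit of Whitney's (1935) example of a function with an interval of critical values. The low-dimensional upper bound uses Dai and Prymak (2022) and a maximal-function argument of the type in Dai (2006).

## 2 Preliminaries

**Notation.** A probability measure is *log-concave* if it has a log-concave density on the affine hull of its support. Its *dimension* is that of the hull, and we take densities to be upper semicontinuous. Throughout, $X\sim\mu$, $K=\operatorname{supp}\mu$, $t\ge1$ and $n=2t$. We write $\mathcal P_n$ for the polynomials of degree at most $n$ on the affine hull of $K$, and $p_-=\max(-p,0)$. Positive constants $c,C$ may vary between occurrences; subscripts show what they depend on.

**Definition 2.1 (Witness and node count).** A *degree-$2t$ witness* for $\mu$ is a probability measure $\nu$ on $\mathbb R^d$ with $\int p\,d\nu=\int p\,d\mu$ for every polynomial $p$ of degree at most $2t$.

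Let $P:\mathbb R^d\to\mathbb R^k$ be linear, with $PX$ of nonsingular covariance. Then $N_t(\mu,P)$ is the least size of a set $\mathcal N$ such that $\nu(Px\in\mathcal N)=1$ for some witness $\nu$. For $Px=w\cdot x$ we write $N_t(\mu,w)$.

**Definition 2.2 (Certificates of band mass).** Let $U(x)=w\cdot(x-\mathbb EX)$, and let $B$ be an interval. A *joint certificate* for $B$ is a polynomial $p$ with $p\le\mathbf 1_B(U)$ on $K$ and $\mathbb Ep>0$. It is *per-direction* if it is a polynomial in $U$.

A degree-$2t$ witness inside $K$ that avoids the band rules out every certificate of degree at most $2t$.

Always $N_t(\mu,w)\ge t+1$, because $\prod_{i\le t}(w\cdot x-u_i)^2$ has positive mean. Without log-concavity there is no dimension-free bound. Indeed, the uniform law on $\{e_1,\dots,e_d\}$ gives mean zero to $\sum_i x_i^2(1-x_i)^2+(1-\sum_i x_i)^2$. It is therefore its own only degree-$4$ witness, and it needs $d$ hyperplanes for generic $w$.

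### 2.1 Auxiliary results

**Fact 2.3 (Log-concave laws).**

(a) Weak limits of log-concave probability measures are log-concave (Borell, 1974).

(b) There is an absolute $C_0\ge1$ such that $\mathbb Eg^2\le C_0^{2j}(\mathbb E|g|)^2$ for every log-concave law and every polynomial $g$ of degree at most $j$ (Carbery and Wright, 2001, Theorem 7).

(c) There is an absolute positive integer $L_0$ such that every isotropic log-concave density $f$ in dimension at most $4$ satisfies $f(z)\ge e^{-L_0}\sup f\ge c$ for $|z|\le1/9$. In dimension one, also $\Pr[|X|>T]\le e^{1-T}$ (Lovász and Vempala, 2007, §5).

**Fact 2.4 (Markov and Bernstein).** Let $F$ be a polynomial of degree at most $D$ with coefficients in a normed space, and suppose $\|F\|\le1$ on $[a,b]$. Then on $[a,b]$,
$$\|F'(s)\|\le\frac{2D^2}{b-a},\qquad \|F'(s)\|\sqrt{(s-a)(b-s)}\le D.$$
These follow from the scalar inequalities by applying linear functionals of norm one.

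The next two facts are used only for Theorem 4.5. In both, $K$ is a convex body with $B(0,1)\subset K\subset B(0,d)$. For unit $\xi$ put $\ell_\xi(z)=\max_{y\in K}\xi\cdot(y-z)$. The *Dubiner metric* on $K$ is
$$\rho(z,z')=\max_{|\xi|=1}\Big|\sqrt{\ell_\xi(z)}-\sqrt{\ell_\xi(z')}\Big|,$$
and $B_\rho(z,h)\subset K$ denotes its balls.

**Fact 2.5 (Dai and Prymak, 2022, Theorems 2.1–2.3).** For $x,y\in K$, $j\ge1$ and $h>0$:

(a) $|Q(x)-Q(y)|\le C_d\,j\rho(x,y)\sup_K|Q|$ for every $Q\in\mathcal P_j$.

(b) Some $Q_x\in\mathcal P_j$ has $Q_x(x)=1$ and $0\le Q_x\le C_d\exp(-c_d\sqrt{j\rho(x,\cdot)})$ on $K$.

(c) $\operatorname{vol}B_\rho(x,2h)\le4^d\operatorname{vol}B_\rho(x,h)$.

**Fact 2.6 (Self-concordant barrier; Nesterov and Nemirovskii, 1994, Chapter 2).** There is a smooth function $\varphi$ on $\operatorname{int}K$ with positive definite Hessian such that, writing $\|v\|_z^2=v^\top\nabla^2\varphi(z)v$:

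(a) $z+v\in K$ if $\|v\|_z\le1$.

(b) $\nabla^2\varphi(z+v)\succeq\frac14\nabla^2\varphi(z)$ if $\|v\|_z\le\frac12$.

(c) $\nabla\varphi(z)\cdot(y-z)\le Cd$ for all $y\in K$.

## 3 Witnesses, localization and corners

Three lemmas produce witnesses, and a fourth constrains them.

### 3.1 A witness is a positivity statement

**Lemma 3.1 (Duality).** Let $S\subset K$ be closed.

(a) If every nonzero $p\in\mathcal P_n$ with $p\ge0$ on $S$ has $\mathbb Ep>0$, then $S$ carries a finitely supported witness.

(b) If every $p\in\mathcal P_n$ with $p\ge\mathbf 1_S$ on $K$ has $\mathbb Ep>\beta$, then some finitely supported witness in $K$ has $\nu(S)\ge\beta$.

*Proof.* (a) Consider the convex cone in $\mathcal P_n^*$ generated by the evaluations $\delta_x$, $x\in S$. If the functional $\mathbb E$ were outside it, separation would give $p\ne0$ with $p\ge0$ on $S$ and $\mathbb Ep\le0$. So $\mathbb E$ is a finite nonnegative combination of evaluations. Testing $p=1$ shows that the weights sum to one.

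(b) Use the cone generated by $(0,-1)$ and the pairs $(\delta_x,\mathbf 1_S(x))$, $x\in K$. If $(\mathbb E,\beta)$ were outside it, there would be a nonzero pair $(p,a)$ with $a\ge0$, $p\ge a\mathbf 1_S$ on $K$, and $\mathbb Ep\le a\beta$. The case $a=0$ forces $p=0$. The case $a>0$ contradicts the hypothesis. ∎

### 3.2 A few integrals live in a few dimensions

**Lemma 3.2 (Localization).** Let $\mu$ be log-concave, and let $g_1,\dots,g_r$ be continuous functions of polynomial growth. There is a log-concave probability measure $\mu'$ of dimension at most $r+1$, supported in $K$, with $\int g_i\,d\mu'=\int g_i\,d\mu$ for all $i$.

*Proof.* Add $g_0=|x|^2$. Let $\mathcal F$ be the family of log-concave probability measures supported in $K$ that have the same integrals of $g_0,\dots,g_r$ as $\mu$. By Fact 2.3(b), every moment is bounded uniformly over $\mathcal F$. Together with Fact 2.3(a), this makes $\mathcal F$ weakly compact and the barycenter continuous on it. Choose $\mu'\in\mathcal F$ whose barycenter has the largest Euclidean norm.

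Suppose its dimension is $m\ge r+2$, and identify its affine hull with $\mathbb R^m$. The $r+2$ functions
$$(a_0,a)\longmapsto\int g(x)\operatorname{sign}(a_0+a\cdot x)\,d\mu'(x),\qquad g\in\{1,g_0,\dots,g_r\},$$
are odd and continuous on the sphere $S^m$. By Borsuk–Ulam they have a common zero. The corresponding hyperplane cuts $\mu'$ into two halves whose normalizations both belong to $\mathcal F$. Their barycenters are distinct and average to that of $\mu'$. One of them therefore has larger norm, a contradiction. ∎

**Lemma 3.3 (Contraction).** Let $X$ have log-concave density $f$ on $\mathbb R^m$, and let $f(z)\ge e^{-L}\sup f$. For measurable $g\ge0$ and $0\le\varepsilon<1$,
$$(1-\varepsilon)^{m+L}\,\mathbb E\,g\big((1-\varepsilon)X+\varepsilon z\big)\le\mathbb E\,g(X).$$

*Proof.* We have
$$f((1-\varepsilon)x+\varepsilon z)\ge f(x)^{1-\varepsilon}f(z)^\varepsilon\ge e^{-\varepsilon L}f(x)\ge(1-\varepsilon)^Lf(x).$$
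Multiply by $g((1-\varepsilon)x+\varepsilon z)$, integrate, and change variables. ∎

### 3.3 A corner forces a node

**Lemma 3.4 (Corners).** Let $\mu$ be uniform on a convex body $K\subset\mathbb R^d$. Let $\ell$ be affine, with $\min_K\ell=0$ and $\max_K\ell\le1$. Suppose $|Px-u|\le M\ell(x)$ on $K$. Then every degree-$2t$ witness, whether or not it lies in $K$, gives positive mass to $\{|Px-u|<C_dM/t^2\}$.

*Proof.* Put $m=\lceil t/(d+2)\rceil$ and $s_0=m^{-2}$. The identity
$$J(\sin^2\theta)=\Big(\frac{\sin m\theta}{m\sin\theta}\Big)^2$$
defines a polynomial $J$ of degree $m-1$. It satisfies $0\le J(s)\le\min(1,s_0/s)$ on $[0,1]$, and $J\ge4/\pi^2$ on $[0,s_0]$. The polynomial $q=J(\ell)^{d+2}$ has degree at most $t-1$.

Let $v=\mu(\ell\le s_0)>0$. Shrinking $K$ about a zero of $\ell$ shows that $\mu(\ell\le2^js_0)\le2^{jd}v$. Hence $\mathbb Eq^2\ge c_dv$, while
$$\mathbb E\,\ell^2q^2\le s_0^2v\Big(1+\sum_{j\ge0}2^{(d+2)(j+1)}2^{-2(d+2)j}\Big)\le C_ds_0^2v.$$
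For $\tau=C_dM/t^2$ with $C_d$ large enough, the polynomial $(\tau^2-|Px-u|^2)q^2$ therefore has positive mean. Its degree is at most $2t$, and it is nonpositive wherever $|Px-u|\ge\tau$. ∎

## 4 Consequences: a witness and a matching barrier

Complete proofs of the sketched results are in Appendix A.

### 4.1 The dimension-free witness

Put $Y(x)=P(x-\mathbb EX)$, and define
$$\|\theta\|=\big(\mathbb E|\theta\cdot Y|^{2t}\big)^{1/2t},\qquad Z=\{y\in\mathbb R^k:\ \theta\cdot y\le\|\theta\|\text{ for all }\theta\}.$$
Thus $Z$ is the $L^{2t}$ centroid body of $Y$. For $k=1$ it is $[-R,R]$, where $R=(\mathbb EU^{2t})^{1/2t}$.

**Theorem 4.1 (Dimension-free witness).** There are $A_k,a_k>0$, depending only on $k$, with the following property. Let $\mu$ be log-concave on any $\mathbb R^d$, and let $\mathcal N\subset\mathbb R^k$ be a finite set with
$$A_kZ\subset\mathcal N+\frac{a_k}{t^2}Z.$$
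Then $K\cap\{Y\in\mathcal N\}$ carries a finitely supported degree-$2t$ witness. In particular,
$$N_t(\mu,w)\le Ct^2,\qquad N_t(\mu,P)\le C_kt^{2k}.$$

*Proof sketch.* Take $p\ge0$ on the fibres, and localize while preserving $\mathbb E|p|$, $\mathbb Ep_-$ and, approximately, $Z$. Outside a negligible set, a contraction by $c_k/t^2$ takes each point to a fibre. Markov's inequality then gives $\mathbb Ep_-\le\frac13\mathbb E|p|$, and Lemma 3.1 applies. ∎

**Corollary 4.2 (Joint degree barrier).** Let $\mu$ be log-concave. If $B=[u_0-\tau,u_0+\tau]$ has a joint certificate of degree at most $2t$, then
$$|u_0|-\tau\le CR\qquad\text{and}\qquad\tau\ge cR/t^2.$$

*Proof.* Let $h=a_1R/t^2$. If $|u_0|-\tau>A_1R$, the grid $h\mathbb Z\cap[-A_1R,A_1R]$ avoids $B$. If $\tau<h/2$, the grid $u_0+h(\mathbb Z+\frac12)$ avoids $B$. In either case Theorem 4.1 gives a witness in $K$ with no mass in the band. ∎

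Write $s^2=\mathbb EU^2$. Always $R\le Cst$, and $R\le Cs\sqrt t$ when $U$ is sub-Gaussian at scale $s$. For $|u_0|\ge2\tau$ we obtain $t=\Omega(|u_0|/s)$ and $t=\Omega((u_0/s)^2)$, respectively. These are the per-direction degree bounds of Li (2026, §4.1), now for certificates that use all mixed moments and the support.

**Remark 4.3 (Mixtures and labels).** A mixture of $r$ log-concave laws has a witness on $O(rt^2)$ hyperplanes, obtained component by component. Under a hard margin the label is constant on each component's support. The witness therefore keeps the margin and also matches the label-weighted moments.

### 4.2 The quadratic barrier

**Theorem 4.4 (Quadratic barrier).** There is a convex body in $\mathbb R^5$ whose uniform measure $\mu$ satisfies $N_t(\mu,e_1)\ge ct^2$ for every $t$. Moreover, $N_t(\mu^{\otimes k},P)\ge c_kt^{2k}$, where $P$ lists the first coordinates of the $k$ factors.

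*Proof sketch.* Encode each $u\in[0,1]$ by a point $y$ of a Cantor set in $\mathbb R^3$, so that $|u-u'|\le40|y-y'|^2$. The convex hull of the points $(u,y,|y|^2)$ satisfies the hypothesis of Lemma 3.4 at every height. ∎

### 4.3 The exponent in each dimension

Let $N_t^{\rm body}(d)$ be the maximum of $N_t(\mu,w)$ over directions and uniform measures on convex bodies in $\mathbb R^d$.

**Theorem 4.5 (Dimension profile).** For $t\ge2$ and $d\ge2$,
$$N_t^{\rm body}(d)\le C_d\,t^{d/2}(\log t)^{(d+1)/2}.$$
Also $N_t^{\rm body}(3)\ge ct^{3/2}$ and $N_t^{\rm body}(4)\ge ct^2/\log^2t$. Consequently, for each fixed $d\ge2$,
$$N_t^{\rm body}(d)=t^{\min\{d/2,\,2\}+o(1)}.$$

*Proof sketch.* The lower bounds are variants of Theorem 4.4. For the upper bound it suffices that the hyperplanes meet every Dubiner ball of radius $c_d/t$. We control these balls by the Hessian of one convex function whose gradient is $O_d(\log t)$. Each height that needs its own node uses up volume in the image of the gradient. ∎

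### 4.4 Most of the mass is cheaper

**Theorem 4.6 (Linear law).** Let $\mu$ be log-concave on any $\mathbb R^d$, and normalize $\mathbb EU^2=1$.

(a) For $0<\delta\le\frac12$, some degree-$2t$ witness in $K$ puts mass at least $1-\delta$ on at most $Ct\,\delta^{-2}\log(1/\delta)$ hyperplanes orthogonal to $w$.

(b) For each $|u_0|\le1/40$, some degree-$2t$ witness in $K$ puts mass at least $c/t$ on $\{U=u_0\}$.

In the worst case, both bounds have the optimal order in $t$.

*Proof sketch.* Localize, then contract by a factor independent of $t$. This leaves room to move in both directions, so Bernstein's inequality replaces Markov's. ∎

### 4.5 What the mixed moments buy

Corollary 4.2 might suggest that every per-direction barrier lifts with a modest loss. This already fails for a product law in the plane.

**Proposition 4.7 (Exponential separation).** Let $X_1,X_2$ be independent standard exponentials, and let $U=X_1-X_2$. As $\tau\to0$, the band $[-\tau,\tau]$ has a joint certificate of degree $O(1/\tau)$. Every per-direction certificate for it has degree $\exp(\Omega(1/\tau))$.

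*Proof sketch.* The joint moments resolve the corner of the quadrant to precision $1/t$. The projection is a Laplace law, whose Gauss rules can leave a central gap of order $1/\log t$. ∎

## 5 Discussion

### 5.1 Context and comparisons

On the line, the largest mass a witness can place at a point is the Christoffel function, which Li (2026, §3.2) reads as the mass an adversary can hide. The Christoffel function of the projection still bounds the mass of a hyperplane from above. Theorem 4.6(b) supplies a lower bound that holds against all mixed moments. In particular, no argument from degree-$2t$ moments can bound the mass of a central slab by $o(1/t)$, for any log-concave law and however thin the slab.

Dai and Prymak (2022) show that every convex body has a norming set of $O_d(t^d)$ *points*, the order of a tensor Gauss grid. Theorem 4.5 shows that, from dimension three on, positive cubature cannot in general share that grid's other feature of lying on $O(t)$ hyperplanes in a prescribed direction.

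### 5.2 Open problems

- **All axes at once.** Does every isotropic log-concave law have a degree-$2t$ witness on $h\mathbb Z^d$, with $h>0$ depending only on $t$? Our constants grow with the number of directions.
- **Low dimensions.** Which logarithms in Theorem 4.5 are necessary? Does its upper bound extend to all log-concave laws for $d=2,3$?
- **Sampling.** Can a witness be sampled efficiently, given samples from $\mu$?

### 5.3 Conclusion

Every log-concave law has a moment witness on finitely many parallel hyperplanes, and their number can be bounded without reference to the dimension. Matching the mixed moments raises the worst-case count from $t+1$ to $\Theta(t^2)$. The extra hyperplanes are needed only for the last small fraction of the mass.

## A Deferred proofs

### A.1 The dimension-free witness

*Proof of Theorem 4.1.* Let $p\in\mathcal P_n$ be nonnegative on $K\cap\{Y\in\mathcal N\}$. We prove
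$$\mathbb Ep_-\le\tfrac13\mathbb E|p|.\tag{A.1}$$
This gives $\mathbb Ep\ge\frac13\mathbb E|p|$, so Lemma 3.1(a) supplies the witness. For the count, take a maximal $(a_k/t^2)$-separated subset of $A_kZ$ in the norm with unit ball $Z$. It has at most $(1+2A_kt^2/a_k)^k$ points.

*Step 1 (localize).* Let $\mathcal T$ be a $\frac14$-net of the sphere $\{\|\theta\|=1\}$ in the norm $\|\cdot\|$, with $|\mathcal T|\le9^k$. Apply Lemma 3.2 to $|p|$, $p_-$, the coordinates of $Y$, and $(\theta\cdot Y)^n$ for $\theta\in\mathcal T$. We obtain $\mu'$ of dimension $m\le9^k+k+3$, with density $f$ and expectation $\mathbb E'$. It suffices to prove (A.1) for $\mathbb E'$.

We have $\mathbb E'Y=0$. The seminorm $\|\theta\|'=(\mathbb E'(\theta\cdot Y)^n)^{1/n}$ equals $1$ on $\mathcal T$, so its maximum $M$ on the sphere satisfies $M\le1+M/4$. Hence
$$\tfrac23\le\|\theta\|'\le\tfrac43\qquad\text{whenever }\|\theta\|=1.\tag{A.2}$$

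*Step 2 (discard a negligible set).* Put $\beta=C_0^{-2n}/36$ and
$$G=\{f\ge e^{-L}\sup f\}\cap\{Y\in A_kZ\}.$$
This is a compact convex subset of $K$. We choose $L$ and $A_k$ so that $\mu'(G^c)\le\beta$.

If $x_0$ maximizes $f$, integrating $f(\frac{x+x_0}2)\ge\sqrt{f(x)f(x_0)}$ gives $\int\sqrt{f\sup f}\le2^m$. Therefore
$$\mu'(f<e^{-L}\sup f)\le2^me^{-L/2}\le\beta/2$$
for a positive integer $L\le C_kt$.

If $y\notin A_kZ$, some $\theta\in\mathcal T$ has $\theta\cdot y>\frac34A_k$. Therefore
$$\mu'(Y\notin A_kZ)\le9^k\big(4/(3A_k)\big)^n\le\beta/2$$
once $A_k$ is large enough in terms of $k$ alone.

Cauchy–Schwarz and Fact 2.3(b) now give
$$\mathbb E'\big[|g|\mathbf 1_{G^c}\big]\le\tfrac16\mathbb E'|g|\qquad\text{for all }g\in\mathcal P_n.\tag{A.3}$$

*Step 3 (the image of $G$ is wide).* Let $\|\theta\|=1$. By (A.2), and (A.3) for $g=(\theta\cdot Y)^n$, some point of $G$ has
$$|\theta\cdot Y|\ge\tfrac23(\tfrac56)^{1/n}>0.6.$$
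By $\mathbb E'Y=0$, and (A.3) for $g=\theta\cdot Y$, the barycenter of $\mu'$ conditioned on $G$ has
$$|\theta\cdot Y|\le\tfrac16\cdot\tfrac43\cdot\tfrac{36}{35}<0.23.$$
That barycenter lies in $G$. So $W=Y(G)$ has width at least $\frac13$ along every such $\theta$, which means $W-W\supset\frac13Z$.

Choose $z_0,\dots,z_k\in G$ to maximize the volume of the simplex $\Delta$ with vertices $Y(z_i)$. Let $b\in A_kZ$ be its centroid. By maximality, all barycentric coordinates of points of $W$ lie in $[-1,1]$. Translation by a vector of $Z\subset3(W-W)$ thus changes each coordinate by at most $6$. Hence
$$b+\frac{1}{6(k+1)}Z\subset\Delta.$$

*Step 4 (round).* Set $D=n+m+L\le C_kt$ and $\varepsilon=1/(14(k+1)^2D^2)$. Choose $a_k$ so that $a_k/t^2\le\varepsilon/(6(k+1))$.

For $x\in G$, the point $y=(1-\varepsilon)Y(x)+\varepsilon b$ lies in $A_kZ$. The set $(1-\varepsilon)Y(x)+\varepsilon\Delta$ contains $y+(a_k/t^2)Z$, and so contains a point of $\mathcal N$. Writing $|\lambda|=\sum_i\lambda_i$, we conclude that for each $x\in G$ there is $\lambda\in[0,\varepsilon]^{k+1}$ with
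$$p\Big((1-|\lambda|)x+\sum_i\lambda_iz_i\Big)\ge0.\tag{A.4}$$

*Step 5 (bound the change).* Consider the $L^1(\mu')$-valued polynomial
$$F(\lambda)(x)=(1-|\lambda|)^{m+L}\,p\Big((1-|\lambda|)x+\sum_i\lambda_iz_i\Big).$$
It has degree at most $D$, and $F(0)=p$. By Lemma 3.3, $\|F(\lambda)\|_1\le\mathbb E'|p|$ on the cube $[0,\frac1{k+1}]^{k+1}$. Repeated use of Markov's inequality gives
$$\|\partial^\alpha F(0)\|_1\le\big(2(k+1)D^2\big)^{|\alpha|}\,\mathbb E'|p|.$$
For $x\in G$, (A.4) and Taylor's formula give
$$p_-(x)\le\sum_{\alpha\ne0}\frac{\varepsilon^{|\alpha|}}{\alpha!}\,|\partial^\alpha F(0)(x)|.$$
Integrating,
$$\mathbb E'[p_-\mathbf 1_G]\le\big(e^{2(k+1)^2D^2\varepsilon}-1\big)\mathbb E'|p|=(e^{1/7}-1)\,\mathbb E'|p|\le\tfrac16\mathbb E'|p|.$$
Adding (A.3) for $g=p$ proves (A.1). ∎

### A.2 The quadratic barrier

*Proof of Theorem 4.4.* For $\beta\in\{0,1\}^3$, let $\langle\beta\rangle\in\{0,\dots,7\}$ be the integer with binary digits $\beta$. Put $\lambda=8^{-1/2}$. For each sequence $b=(\beta_1,\beta_2,\dots)$ define
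$$u(b)=\sum_{i\ge1}8^{-i}\langle\beta_i\rangle,\qquad y(b)=\sum_{i\ge1}\lambda^i\beta_i\in\mathbb R^3.$$
The values $u(b)$ fill $[0,1]$, and $|y(b)-y(b')|^2\le3\lambda^2/(1-\lambda)^2<1$.

Suppose $b$ and $b'$ first differ at position $j$. Then $|u(b)-u(b')|\le8^{1-j}$. Some coordinate of $y(b)-y(b')$ has absolute value at least $\lambda^j(1-2\lambda)/(1-\lambda)>0.45\lambda^j$. Consequently
$$|u(b)-u(b')|\le40\,|y(b)-y(b')|^2.\tag{A.5}$$

Let $K\subset\mathbb R\times\mathbb R^3\times\mathbb R$ be the convex hull of the compact set of points $(u(b),y(b),|y(b)|^2)$. To see that $K$ has interior, view an affine relation among these coordinates as an identity in the bits. Products of distinct bits occur only in $|y|^2$, so its coefficient vanishes. Comparing positions $1$ and $2$, with $\lambda\ne1/8$, then removes the other coefficients.

For each $b$, consider the affine function
$$\ell_b(u,y,z)=z-2y(b)\cdot y+|y(b)|^2.$$
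At the generating point indexed by $b'$, it equals $|y(b')-y(b)|^2$. Hence $\min_K\ell_b=0$ and $\max_K\ell_b\le1$. By (A.5) and convexity, $|u-u(b)|\le40\ell_b$ throughout $K$. Lemma 3.4 shows that every point of $[0,1]$ is within $C/t^2$ of a node. So there are at least $ct^2$ nodes.

On $K^k$, use the average of the functions $\ell_{b_i}$ on the factors, with $M=40k$. Balls of radius $C_k/t^2$ about the nodes must cover $[0,1]^k$, which requires $c_kt^{2k}$ nodes. ∎

### A.3 The exponent in each dimension

*Proof of Theorem 4.5.* For the lower bounds we may assume that $t$ is large.

*Lower bound for $d=3$.* For $m\ge2$, take the convex hull of the points $(s,y,s^2+y^2)$ with
$$s\in\tfrac1m\{0,\dots,m-1\},\qquad y\in\tfrac1{m^2}\{0,\dots,m^2-1\}.$$
The height $u=s+y/m$ takes $m^3$ values at these points, spaced $m^{-3}$ apart. Any two of the points satisfy
$$|u-u'|\le m\big((s-s')^2+(y-y')^2\big).$$
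As in A.2, half this squared distance from a fixed generating point extends to an affine function $\ell$. Lemma 3.4 applies with $M=2m$ and forces a node within $Cm/t^2$ of each height. For $m=\lfloor c\sqrt t\rfloor$ these nodes are distinct.

*Lower bound for $d=4$.* Repeat A.2 with $L\ge3$ digits $\beta_i\in\{0,1\}^2$, base $4$, and $\lambda=\frac12(1-1/L)$. Now $y(b)\in[0,1]^2$, and the body has interior because $\lambda\ne\frac14$. If two strings first differ at position $j$, then
$$|u-u'|\le4^{1-j},\qquad |y-y'|\ge\lambda^j/L\ge2^{-j}/(4L).$$
So Lemma 3.4 applies to $\ell_b/2$ with $M=128L^2$. There are $4^L$ heights, spaced $4^{-L}$ apart, and they force distinct nodes when $L^24^L\le ct^2$. The largest such $L$ has $4^L\ge c't^2/\log^2t$.

*Upper bound.* In the following steps all constants may depend on $d$. By affine invariance and John's theorem, assume $B(0,1)\subset K\subset B(0,d)$ and $w=e_1$.

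*Step 1 (a Dubiner-dense set carries a witness).* Put $\alpha=2d+1$. For $p\in\mathcal P_n$ define
$$p^*(x)=\max_{y\in K}|p(y)|\,(1+n\rho(x,y))^{-\alpha}.$$
Take $Q_x\in\mathcal P_n$ from Fact 2.5(b), so that $\sup_K|pQ_x|\le Cp^*(x)$. Applying Fact 2.5(a) to $pQ_x$ and to $Q_x$ gives
$$|p(x)-p(y)|\le C\eta\,p^*(x)\qquad\text{if }\rho(x,y)\le\eta/n,\ \eta\le1.\tag{A.6}$$

Let $y$ attain the maximum defining $p^*(x)$. The triangle inequality gives $p^*(y)=|p(y)|$. By (A.6), $|p|\ge|p(y)|/2$ on $B_\rho(y,c/n)$. Averaging over this ball and using Fact 2.5(c),
$$p^*(x)\le C\int_K\frac{|p(z)|\,(1+n\rho(x,z))^{-\alpha}}{\operatorname{vol}B_\rho(z,1/n)}\,dz.$$
Summing over dyadic shells with Fact 2.5(c) also gives
$$\int_K(1+n\rho(x,z))^{-\alpha}dx\le C\operatorname{vol}B_\rho(z,1/n).$$
Hence $\int_Kp^*\le C\int_K|p|$.

If a closed set $S\subset K$ is $(\eta/n)$-dense for $\rho$ and $p\ge0$ on $S$, then (A.6) yields $\int_K p_-\le C\eta\int_K|p|$. For a small constant $\eta$, Lemma 3.1(a) shows that $S$ carries a witness.

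*Step 2 (a convex potential).* Let $r=2^{-J}$ be small, and let $s$ range over $\{2^{-1},\dots,2^{-J}\}$. With $\varphi$ from Fact 2.6, define
$$\Phi(z)=\sum_ss^2\,\varphi\big((1-s^2)z\big)$$
on the interior of $(1-r^2)^{-1}K$. For $z\in K$ put
$$H(z)=\nabla^2\Phi(z),\qquad E(z)=\{v:v^\top H(z)v\le r^2/4\}.$$
We claim that every $v\in E(z)$ satisfies
$$|\xi\cdot v|\le Cr\big(\sqrt{\ell_\xi(z)}+r\big)\quad\text{for all unit }\xi,\tag{A.7}$$
$$\nabla^2\Phi(z+v)\succeq\tfrac14H(z),\qquad|\nabla\Phi(z+v)|\le CJ.\tag{A.8}$$

Write $z_s=(1-s^2)z$ and $v_s=(1-s^2)v$. Then $\|v_s\|_{z_s}\le r/(2s)\le\frac12$. By Fact 2.6(a), $z_s\pm(2s/r)v_s\in K$, so
$$|\xi\cdot v|\le(r/s)\big(\ell_\xi(z)+ds^2\big).$$
Choosing $s$ comparable to $\sqrt{\ell_\xi(z)}+r$ proves (A.7).

The Hessian bound follows from Fact 2.6(b), term by term. Finally, $K$ contains both $B(z_s,s^2)$ and $z_s+2v_s$, so it contains $B(z_s+v_s,s^2/2)$. Fact 2.6(c) then gives $|\nabla\varphi(z_s+v_s)|\le C/s^2$. Summing over $s$ proves (A.8).

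*Step 3 (choose the nodes).* Let $[a,b]$ be the range of $z_1$ on $K$. For $u\in[a,b]$ set
$$\delta(u)=\min_{z\in\partial K,\ z_1=u}\ \max_{v\in E(z)}v_1,\qquad I(u)=[u-\delta(u),u+\delta(u)].$$
By compactness $\delta$ is bounded away from zero, and $\delta\le Cr$ by (A.7).

Choose intervals $I(u_1),\dots,I(u_M)$ greedily. At each stage consider the intervals disjoint from all earlier choices, and take one whose half-length $\delta_j$ is at most twice the infimum of their half-lengths. When the process ends, each $I(u)$ meets some $I(u_j)$ with $\delta_j\le2\delta(u)$. It therefore contains one of the points $u_j,u_j\pm\delta_j$. Let $\mathcal N$ be this set of $3M$ points.

Fix $z\in K$ and a node $u^*\in I(z_1)$. Since $d\ge2$, the point $z$ is a convex combination of two boundary points of the same height. Each has a vector in its ellipsoid with first coordinate $u^*-z_1$. The same combination $v$ of these two vectors satisfies (A.7) at $z$, because $\sqrt{\ell_\xi}$ is concave.

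Put $z'=(1-\varepsilon)(z+v)$, where $\varepsilon=C'r^2$. By (A.7), $\ell_\xi(z+v)\ge-Cr^2$, while $\ell_\xi(0)\ge1$. Thus $z'\in K$ for a large constant $C'$. Moreover,
$$|\ell_\xi(z')-\ell_\xi(z)|\le Cr\big(\sqrt{\ell_\xi(z)}+r\big).$$
Treating $\ell_\xi(z)\ge r^2$ and $\ell_\xi(z)<r^2$ separately gives $\rho(z,z')\le Cr$.

So $K\cap\{z_1\in(1-\varepsilon)\mathcal N\}$ is $Cr$-dense. Take $r$ of order $1/t$, small enough for Step 1. Then $N_t(\mu,e_1)\le3M$.

*Step 4 (count the nodes).* Let $z^j\in\partial K$ attain the minimum defining $\delta_j$, and put $\sigma_j=\min(u_j-a,b-u_j)$. Write $H=H(z^j)$. Let $H'$ be its block on coordinates $2,\dots,d$, and let $\Lambda$ be the largest eigenvalue of $H'$.

Take an outer unit normal $\xi=(\xi_1,\xi')$ at $z^j$. Comparing $z^j$ with a top or bottom point of $K$ gives $|\xi_1|\sigma_j\le2d|\xi'|$. Since also $\sigma_j\le2d$, we get $\sigma_j\le4d|\xi'|$.

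The section $E(z^j)\cap\{v_1=0\}$ contains the centered ball of radius $r/(2\sqrt\Lambda)$. Since $\ell_\xi(z^j)=0$, (A.7) forces $\sqrt\Lambda\ge c|\xi'|/r\ge c'\sigma_j/r$. Applying $1+\lambda\ge\sqrt\lambda\max(1,\sqrt\lambda)$ to each eigenvalue of $H'$, we obtain
$$\det(I+H')\ge c\,\frac{\sigma_j+r}{r}\sqrt{\det H'}.\tag{A.9}$$

Let $\Pi=\operatorname{diag}(0,1,\dots,1)$. The Schur complement of $H'$ in $H$ is
$$g=1/(H^{-1})_{11}=r^2/(4\delta_j^2).$$
It can only increase when $I$ is added to $H'$. Hence
$$\det(H+\Pi)\ge g\det(I+H'),\qquad\operatorname{vol}E(z^j)=\frac{c\,r^d}{\sqrt{g\det H'}}.$$
Combining these with (A.8) and (A.9),
$$\int_{z^j+E(z^j)}\det(\nabla^2\Phi+\Pi)\ \ge\ c\,r^d\,\frac{\sigma_j+r}{\delta_j}.$$

The integrand is the Jacobian of $z\mapsto\nabla\Phi(z)+\Pi z$. This map is injective, being the gradient of a strictly convex function. The ellipsoids are disjoint, since their first-coordinate projections are the intervals $I(u_j)$. By (A.8), their images lie in a ball of radius $CJ$. Therefore
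$$\sum_j\frac{\sigma_j+r}{\delta_j}\le CJ^dr^{-d}.$$
The intervals are disjoint and $\delta_j\le Cr$, so also
$$\sum_j\frac{\delta_j}{\sigma_j+r}\le C\int_{a-Cr}^{b+Cr}\frac{du}{\operatorname{dist}(u,\{a,b\})+r}\le CJ.$$
Cauchy–Schwarz gives $M^2\le CJ^{d+1}r^{-d}$, which is the claimed upper bound.

The formula for the exponent follows by combining these bounds with $N_t\ge t+1$ and Theorems 4.1 and 4.4. For $d>5$, multiply the five-dimensional body by a cube; a witness for the product projects to a witness for the body. ∎

### A.4 Most of the mass is cheaper

*Proof of Theorem 4.6.* Let $\mathcal N$ be finite, and let $p\in\mathcal P_n$ satisfy $p\ge\mathbf 1\{U\in\mathcal N\}$ on $K$. By Lemma 3.1(b), it suffices to bound $\mathbb Ep$ from below.

Localize, preserving the integrals of $p$, $U$ and $U^2$. After an affine change of coordinates, we may assume that $X$ is isotropic, of dimension at most $4$, and that $U=X_1$.

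Let $0<\varepsilon\le\frac12$ and $\kappa=(1-\varepsilon)^{-4-L_0}$. Put $F(a)=p((1-\varepsilon)X+ae_1)$. By Fact 2.3(c) and Lemma 3.3, for $|a|\le\varepsilon/9$ the argument of $p$ lies in the support and $\|F(a)\|_1\le\kappa\,\mathbb Ep$. Bernstein's inequality gives
$$\|F'(a)\|_1\le\frac{11n}{\varepsilon}\,\kappa\,\mathbb Ep\qquad\text{for }|a|\le\varepsilon/18.$$
Let $0<h\le\varepsilon/18$. If $(1-\varepsilon)X_1\in\mathcal N-[0,h]$, then $F(a)\ge1$ for some $a\in[0,h]$, and so $1\le F(0)+\int_0^h|F'|$. Taking expectations,
$$\Pr\big[(1-\varepsilon)X_1\in\mathcal N-[0,h]\big]\le\kappa\Big(1+\frac{11nh}{\varepsilon}\Big)\mathbb Ep.\tag{A.10}$$

(a) Take $\varepsilon=c\delta$, $h=\varepsilon^2/(18n)$, $T=1+\log(2/\delta)$, and $\mathcal N=h\mathbb Z\cap[-T-1,T+1]$. The left side of (A.10) is at least $1-\delta/2$, and the factor on the right is at most $1+C\varepsilon$. For small $c$ this gives $\mathbb Ep>1-\delta$. The size of $\mathcal N$ is as claimed.

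(b) Take $\varepsilon=\frac12$, $h=1/(36n)$, and $\mathcal N=\{u_0\}$. The event in (A.10) says that $X_1$ lies in an interval of length $2h$ contained in $[-\frac19,\frac19]$. By Fact 2.3(c) its probability is at least $c/n$. Hence $\mathbb Ep\ge c'/t$.

For optimality, take the uniform law on $[-1,1]$. Its Christoffel function, the classical Legendre one, is at most $C/t$ everywhere. That is, for each $u\in\mathbb R$ there is a polynomial $q$ of degree at most $t$ with $q(u)=1$ and $\mathbb Eq^2\le C/t$. So every atom of every witness has mass at most $C/t$. ∎

### A.5 What the mixed moments buy

*Proof of Proposition 4.7.*

*Joint certificate.* The sum $S=X_1+X_2$ has density $se^{-s}$, and $|U|\le S$. Let $q$ be the Laguerre polynomial $L_{t-1}^{(4)}$. The standard connection formulas give
$$q=\sum_{i<t}L_i^{(3)}=\sum_{i<t}\binom{t+1-i}{2}L_i^{(1)}.$$
The $L_i^{(\alpha)}$ are orthogonal for the weight $s^\alpha e^{-s}$, with squared norms $(i+\alpha)!/i!$. Hence $\mathbb E\,S^2q(S)^2\le Ct^4$ and $\mathbb E\,q(S)^2\ge ct^6$.

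For $t\ge C'/\tau$, the polynomial $p=(\tau^2-U^2)q(S)^2$ therefore has positive mean, and it is nonpositive outside the band. For small $\varepsilon>0$, the polynomial $4\varepsilon p(1-\varepsilon p)$ keeps both properties and is at most $1$ everywhere. It is a joint certificate of degree at most $4t$.

*Per-direction barrier.* The logarithmic behavior of the Laplace weight goes back to Freud, Giroux and Rahman (1978). We prove the estimate needed here.

The law of $U$ has density $\frac12e^{-|u|}$. Let $\pi_{2t}$ be its orthogonal polynomial of degree $2t$, which is even, and let $u_*$ be its least positive zero. The Gauss measure on the zeros of $\pi_{2t}$ matches the first $2t$ moments and avoids $(-u_*,u_*)$. So it suffices to show that $u_*\ge c/\log(t+1)$.

The even polynomial $q=\pi_{2t}/(u^2-u_*^2)$ is orthogonal to $\pi_{2t}$. Hence $u_*^2=\mathbb E\,U^2q^2/\mathbb Eq^2$. Since $e^{-|u|}\le\operatorname{sech}u\le2e^{-|u|}$, after rescaling it suffices to prove
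$$\|q\|_2\le C\log(t+1)\,\|uq\|_2$$
for every even $q$ of degree less than $2t$, under the density $\frac12\operatorname{sech}(\pi u/2)$.

The orthonormal polynomials of this density are Meixner–Pollaczek polynomials, with recurrence $uP_j=(j+1)P_{j+1}+jP_{j-1}$. Put $c_i=4^{-i}\binom{2i}i$, so that $c_i^2\asymp1/(i+1)$ and $(2i+2)c_{i+1}=(2i+1)c_i$. Write $q=\sum_{i<t}(-1)^ic_ig_iP_{2i}$, with $g_t=0$. Then
$$\|q\|_2^2=\sum_{i<t}c_i^2g_i^2,\qquad\|uq\|_2^2=\sum_{i<t}(2i+1)^2c_i^2(g_i-g_{i+1})^2.$$
Telescoping and Cauchy–Schwarz give $g_i^2\le C\log(t+1)\|uq\|_2^2$ for every $i$. Summing against $c_i^2$ proves the inequality.

A per-direction certificate of degree at most $2t$ thus requires $\tau\ge c/\log(t+1)$, that is, $t+1\ge e^{c/\tau}$. ∎
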